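# Identifying Polyhedral Clusters from Positive Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Case, Jain, Martin, Sharma and Stephan showed that disjoint polygons can be identified from positive data once the numbers of clusters and of vertices are known, and that these numbers fail for polygons with holes. The present work asks what has to be counted for polyhedra. The answer changes with the dimension.

In the plane, the number of vertices and the Euler characteristic suffice, however many holes there are. In three dimensions no combinatorial information suffices. Even the full combinatorial type fails, already for a single ball with 13 vertices, and in the worst case it saves less than three bits of advice. Nevertheless, three counts suffice for all three-dimensional polyhedral solids, with arbitrary tunnels and cavities: the numbers of vertices, of salient (pointed) vertices and of convex edges. None of the three can be omitted. From dimension four on, the corresponding counts fail.

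**Keywords.** Inductive inference, clustering, additional information, nonconvex polyhedra, combinatorial type, tangent cones.

## 1 Introduction

The purpose of this paper is to find out which information on the shape of polyhedral clusters makes up for the absence of negative data. Four topics are treated:

1. polygons with holes;
2. the combinatorial type as additional information;
3. counts which suffice in three dimensions;
4. the failure of such counts in higher dimensions.

The framework is Gold's identification in the limit [9], in the form given to it for clustering by Case, Jain, Martin, Sharma and Stephan [6]. A clusterer reads an enumeration of the rational points of finitely many disjoint clusters and has to converge to a list of these clusters. As in the model of Freivalds and Wiehagen [8], it may also receive some information about its target.

The closest earlier results are in [6, Section 8]. The number of clusters suffices for convex polytopes. Together with the number of vertices it suffices for polygons, but not for polygons with holes. For nonconvex polyhedra in higher dimensions, the information used there is the exact volume. Jain and Kinber [10] studied the complexity of learning certain planar regions from positive data. Charikar, Pabbaraju and Tewari [7] characterized the abstract classes which split into a given number of identifiable classes. Whether the polygon theorem of [6] has a counterpart in space does not seem to have been asked.

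**1.** In the plane, the failure caused by holes is repaired by replacing the number of clusters with the number of clusters minus the number of holes (Proposition 4.4). So combinatorial information is enough there.

**2.** In space it is not. There is a polyhedral ball which is exhausted from inside by balls of the same combinatorial type. Moreover, for solids with $n=7m+6$ facets, a hint with $n$ possible values suffices without the type, while more than $n/7$ values are needed with it (Proposition 3.2).

**3.** The main result is Proposition 5.2. All polyhedral solids in $\mathbb R^3$ can be clustered from the numbers of vertices, salient vertices and convex edges. No assumption is made on genus, vertex degrees or general position. No two of the three numbers suffice.

**4.** In every dimension $k\ge4$, the number of vertices together with the numbers of salient faces of all dimensions is insufficient, even for one cluster (Proposition 6.1).

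The counterexamples develop the thin slits of [6, Remark 8.5 and Example 8.7]. The positive results use the Laplace transform of tangent cones, whose relation to the vertices of nonconvex polyhedra was worked out by Akopyan, Bárány and Robins [1].

## 2 The Basic Model

**Basic Notation 2.1.** Let $k\ge2$. For a finite union $P$ of convex polytopes in $\mathbb R^k$, the *tangent cone* at $x$ is
$$T_xP=\{y: x+ty\in P\text{ for all small }t>0\}.$$
Its intersection with the unit sphere is the *link* at $x$. Note that $Q\subseteq P$ implies $T_xQ\subseteq T_xP$.

A *solid* is a nonempty finite union of $k$-dimensional convex polytopes with rational vertices which is a piecewise linear manifold with boundary. So the link at a boundary point is an arc if $k=2$ and a closed disc if $k=3$. A solid need not be connected.

For $x\in P$ let $\Lambda_x$ be the linear space $\{y:T_xP+y=T_xP\}$. The *$j$-faces* of $P$ are the connected components of $\{x\in P:\dim\Lambda_x=j\}$. They are relatively open and pairwise disjoint, and the tangent cone is constant on each of them. For $j=0,1,k-1$ they are called *vertices*, *edges* and *facets*. The number of vertices is $V(P)$. The hyperplanes of the facets cover the boundary. Each of them is spanned by vertices, so there are at most $\binom{V(P)}k$ of them.

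A face is *salient* if, at its points $x$, some linear form is positive on $T_xP\setminus\Lambda_x$. The number of salient $j$-faces is $s_j(P)$. A vertex is *concave* if the complement of its tangent cone is convex.

For $k=3$, the tangent cone along an edge is a wedge. The edge is salient iff the angle of the wedge is less than $\pi$, and it is then called *convex*. The number of convex edges ending at a vertex $v$ is $c(v)$. Thus $\sum_v c(v)=2s_1(P)$.

Two solids have the same *combinatorial type* if a homeomorphism of $\mathbb R^k$ maps the faces of one onto the faces of the other.

**Definition 2.2.** The class $S_{\mathrm{solid},k}$ consists of the sets of rational points of connected solids in $\mathbb R^k$, numbered by an enumeration of their descriptions. A *clustering task* is a finite nonempty set of disjoint members of this class. It is identified with the solid $P$ which has these members as components. A *text* for $P$ is a sequence whose range is $P\cap\mathbb Q^k$.

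A function $h$ on solids *suffices* if some algorithm, given $h(P)$ and any text for $P$, converges to a list of indices of the components of $P$.

An *approximation* of $P$ is a sequence of solids $Q_n\subsetneq P$ such that every rational point of $P$ lies in almost all $Q_n$.

The next statement is Angluin's telltale criterion [3] in the form needed here.

**Proposition 2.3.** *If some $P$ has an approximation with $h(Q_n)=h(P)$ for all $n$, then $h$ does not suffice, even for noncomputable clusterers. If there is no such $P$ and $h$ is a computable tuple of integers, then $h$ suffices.*

**Proof.** A successful clusterer has a stabilizing sequence for $P$ and the information $h(P)$ [5]. This is a finite sequence of data from $P$ after which no further data from $P$ change the output. If $Q_n$ contains these data and $h(Q_n)=h(P)$, the clusterer fails on $Q_n$.

For the second assertion, enumerate the solids as $P_0,P_1,\ldots$ and let $D_{i,t}$ consist of the first $t$ rational points of $P_i$. Call $t$ *bad for $i$* if some solid $Q$ satisfies $h(Q)=h(P_i)$ and $D_{i,t}\subseteq Q\subsetneq P_i$. This condition is recursively enumerable, and by assumption not every $t$ is bad. Let $t(i,s)$ be the least number not found bad within $s$ steps.

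**Algorithm M.** On data $\sigma$ of length $s$, output the components of the first $P_i$ with $i\le s$ which has the given value of $h$ and satisfies $D_{i,t(i,s)}\subseteq\operatorname{range}(\sigma)\subseteq P_i$. Output $\emptyset$ if there is none.

**Verification.** Each $t(i,s)$ converges to a number which is not bad. So the target eventually qualifies at every stage, and each other solid qualifies only finitely often. ∎

One piece of information works in every dimension.

**Proposition 2.4.** *Let $(Q_n)$ be an approximation of $P$ in which each $Q_n$ has at most $N$ facet hyperplanes. Then $\operatorname{vol}(P\setminus Q_n)\to0$, and almost all $Q_n$ have more facet hyperplanes than $P$. In particular, the number of distinct facet hyperplanes suffices.*

**Proof.** Every subsequence has a further subsequence along which the hyperplanes converge. Take a closed ball in the interior of $P$ which avoids the limit hyperplanes. For large $n$ it avoids $\partial Q_n$ and contains a point of $Q_n$, so it lies in $Q_n$. This gives the assertion on volumes.

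In each facet of $P$ choose $N(k-1)+1$ rational points, any $k$ of which span its hyperplane. For large $n$ they lie on $\partial Q_n$, so $k$ of them lie on one facet hyperplane of $Q_n$. Thus $Q_n$ has all the facet hyperplanes of $P$. If it had no others, both solids would be unions of closed cells of the same arrangement. For large $n$, the solid $Q_n$ contains an interior point of every cell of $P$, which would give $Q_n=P$. ∎

This number records coincidences between facets which may be far apart. In contrast, the number of vertices and the Euler characteristic are determined by the combinatorial type.

## 3 Clustering and the Combinatorial Type

The following pit can be enlarged by an arbitrarily thin slit without changing its combinatorial structure.

**Example 3.1.** Let $\gamma(x,y)=\max\{y-|x|,\,3|x|-y\}$. For $z>0$, the set $\{\gamma\le z\}$ is the dart with corners $(0,-z),(z,2z),(0,z),(-z,2z)$. For rational $\varepsilon\in[0,\frac14]$ define the open set
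$$\Pi_\varepsilon=\{(x,y,z): z>4,\ \ y<3z-7,\ \ 3|x|-y<z,\ \ (y-|x|<z\ \text{ or }\ z<4+\varepsilon)\}.$$
Its horizontal section is a triangle for $4<z<4+\varepsilon$, the dart with both wing tips cut off for $4+\varepsilon<z<7$, and the whole dart for $z\ge7$. For $\varepsilon>0$,
$$\Pi_0\subsetneq\Pi_\varepsilon\subseteq\Pi_0\cup\{4<z<4+\varepsilon\}.\tag{1}$$

Consider the boundary of the pit below its rim at height $8$. It has four pentagonal walls, one for each side of the dart. Their lower edges form the octagon $p\,a_+u_+b_+\,q\,b_-u_-a_-$, where
$$p=(0,-4,4),\qquad a_\pm=(\pm3,5,4),\qquad u_\pm=(\pm7,14,7),$$
$$b_\pm=(\pm(1+2\varepsilon),\,5+3\varepsilon,\,4+\varepsilon),\qquad q=(0,\,4+\varepsilon,\,4+\varepsilon).$$
The edges between the walls rise from $p,u_+,q,u_-$ to the rim. Three more facets fill the octagon.

- For $\varepsilon=0$ they are separated by the chords $a_+b_+$ and $a_-b_-$. They are two triangles in the plane $y=3z-7$ and a hexagon in the plane $z=4$.
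- For $\varepsilon>0$ they are separated by the chords $a_+a_-$ and $b_+b_-$. They are a triangle in $z=4$, a triangle in $z=4+\varepsilon$ and a hexagon in $y=3z-7$.

Shift the octagon by two places, and the walls and the rim by one place. This maps the first pair of chords to the second pair. So the pits for $\varepsilon=0$ and for $\varepsilon>0$ are isomorphic by a combinatorial quarter turn.

**Proposition 3.2.** *The combinatorial type does not suffice for any $k\ge3$. For $k=3$ the following holds.*

(a) *It fails already for one type of ball with 13 vertices, all of whose facets are discs.*

(b) *For every $m\ge1$ there is a type of ball with $7m+6$ facets and three edges at each vertex such that no hint with at most $m$ values suffices for the solids of this type.*

**Proof.** (a) Consider the cups
$$C_\varepsilon=\{(x,y,z):2\gamma(x,y)-8\le z\le8\}\setminus\Pi_\varepsilon .$$
Below height $8$, the closure of the pit lies in $\{2\gamma-8<z\}$. Indeed, outside the slit one has $\gamma\le z$, and in the slit one has $\gamma\le3z-7$ and $z\le\frac{17}4$. So $\partial C_\varepsilon$ is a sphere, made of the seven facets of the pit and four triangles joining the rim to $(0,0,-8)$. It has 13 vertices.

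The quarter turn extends over the four triangles. By Alexander's theorem [2], a polyhedral sphere in $\mathbb R^3$ bounds a ball, and a piecewise linear homeomorphism between two such spheres extends to $\mathbb R^3$. Hence all $C_\varepsilon$ have the same type. By (1) they approximate $C_0$ as $\varepsilon\to0$, so Proposition 2.3 applies. Products with a cube give the result for $k>3$.

(b) Start with the box $[-10,20m-10]\times[-20,20]\times[0,8]$ and remove the pits $\Pi_{\varepsilon_j}+(20(j-1),0,0)$ for $j=1,\ldots,m$. The result is a ball with $7m+6$ facets and three edges at each vertex. The quarter turn of one pit extends to the top facet by a twist in a narrow collar of its rim. So the type does not depend on $\varepsilon_1,\ldots,\varepsilon_m$.

Suppose that a clusterer succeeds on these solids with some hint. Let $P_0$ be the solid in which all $\varepsilon_j$ are $0$. Given $P_{j-1}$, fix a stabilizing sequence for it and its hint. Obtain $P_j$ from $P_{j-1}$ by making $\varepsilon_j$ positive, but so small that the data of all sequences fixed so far remain in $P_j$. This is possible by (1).

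For $i<j$, the solid $P_j$ is a proper subset of $P_i$ and contains the stabilizing sequence of $P_i$. Therefore $P_0,\ldots,P_m$ have different hints. ∎

**Remark 3.3.** By Proposition 2.4, a hint with $7m+6$ values suffices for all solids with $7m+6$ facets. Given the type, $m+1$ values are still needed. So in the worst case the type saves less than $\log_27<3$ bits. The chain argument in (b) is the one familiar from team and list identification, compare [7].

## 4 Limits of Vertices

The positive results rest on matching the vertices of an approximation with those of its limit. The following known facts are used, see [4, Chapter 8] and [1, Theorem 2, Section 4 and Remark 8].

**Property 4.1.** *One can assign a rational function $L(C)$ of $\xi\in\mathbb R^k$ to every finite union $C$ of convex polyhedral cones with apex $0$ such that the following holds.*

1. *$L$ is additive on unions with disjoint interiors. It vanishes on cones with empty interior and on cones invariant under translation along a line.*
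2. *If some linear form is positive on $C\setminus\{0\}$, then $L(C)=\int_Ce^{-\langle\xi,x\rangle}dx$ for all such forms $\xi$. So $L(C)\neq0$ if this $C$ has interior points. For a simplicial cone with generators $u_1,\ldots,u_k$,*
$$L(C)=\frac{|\det(u_1,\ldots,u_k)|}{\langle\xi,u_1\rangle\cdots\langle\xi,u_k\rangle}.$$
3. *Every solid satisfies Brion's formula, in which $v$ ranges over its vertices:*
$$\int_Pe^{-\langle\xi,x\rangle}dx=\sum_ve^{-\langle\xi,v\rangle}L(T_vP).$$
4. *The functions $e^{-\langle\xi,v\rangle}$ for distinct $v$ are linearly independent over the rational functions.*

In particular, passing from a cone to the closure of its complement changes the sign of $L$.

**Remark 4.2.** Let $(Q_n)$ be an approximation with a constant number of vertices. The number of facet hyperplanes is then bounded. So, at each vertex, the tangent cone and the closure of its complement can be dissected into a bounded number of simplicial cones, each lying in a coordinate orthant.

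After passing to a subsequence, the vertices and these cones can be labelled independently of $n$ in such a way that all vertices and all unit generators converge. Such an approximation is called *settled*.

**Proposition 4.3.** *Let $k\in\{2,3\}$, let $(Q_n)$ be a settled approximation of $P$, and let $v$ be a vertex of $P$ with $L(T_vP)\ne0$.*

(a) *At least one labelled vertex of $Q_n$ converges to $v$.*

(b) *If only one vertex $w_n$ does, and $w_n$ is concave for all $n$, then $w_n=v$ for almost all $n$.*

**Proof.** Fix $\xi$ which is not orthogonal to any of the generators or their limits. By Proposition 2.4, the integral in Brion's formula for $Q_n$ converges to the integral for $P$. The simplicial terms converge as well. Comparing coefficients gives
$$L(T_vP)=\sum_{w_n\to v}\ \lim_nL(T_{w_n}Q_n).\tag{2}$$
This proves (a).

For (b), let $U_n$ be the open convex complement of $T_{w_n}Q_n$. The cones $\overline{U_n}$ converge to a convex cone $W$, the union of the limits of their simplicial pieces. By (2), $L(W)=-L(T_vP)\ne0$. So $W$ has interior points and contains no line.

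Hence there are a linear form $\eta$ and a number $r>0$ such that, for large $n$, one has $\eta(x)\ge|x|$ on $\overline{U_n}$, and $w_n$ is the only vertex of $Q_n$ in the pyramid
$$\Delta_n=w_n+\{x\in\overline{U_n}:\eta(x)\le r\}.$$

**The lateral boundary of $\Delta_n$ lies in $\partial Q_n$.** The edges of $Q_n$ starting at $w_n$ meet no other vertex in $\Delta_n$. So they cover its lateral edges, which settles the case $k=2$.

For $k=3$, an open lateral triangle lies near $w_n$ in a facet $F$ of $Q_n$. If it were not contained in $F$, it would meet an edge bounding $F$. Followed in a suitable direction, this edge would reach $w_n$ from within the triangle or meet one of the lateral edges. Both are impossible.

**The interior of $\Delta_n$ is disjoint from $Q_n$.** This holds near every lateral boundary point below the base, since tangent cones are constant on faces. So if $Q_n$ met the interior, $\eta$ would attain a minimum on the intersection, with a compact set of minimizers. An extreme point of that set is not the midpoint of a segment in $Q_n$. It would be a second vertex in $\Delta_n$.

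**The apex is $v$.** Choose an open ball $B$ about $v$ in which $P$ agrees with $v+T_vP$. Take it so small that $\eta(x-w_n)<r$ on $B$ for large $n$.

The set $B\setminus P$ is connected and disjoint from $Q_n$, so it avoids the boundary of $w_n+U_n$. It meets $w_n+U_n$ for large $n$. Otherwise $P\setminus Q_n$ would contain $B\cap(w_n+U_n)$, whose volume is bounded away from $0$. Therefore
$$B\setminus P\subseteq w_n+U_n .$$

In each facet of $v+T_vP$ fix a rational point of $B$. For large $n$ this point is in $Q_n$, so it lies on the boundary of the convex set $w_n+U_n$. By the last inclusion, the supporting hyperplane there is the hyperplane of the facet. These hyperplanes meet only in $v$, and $v\in w_n+\overline{U_n}$. Hence $v$ is an extreme point of this cone, that is, $v=w_n$. ∎

Suppose that each vertex $v$ of $P$ is the limit of exactly one vertex $w_n$ of $Q_n$. After passing to a subsequence, either $w_n=v$ for all $n$ or $w_n\ne v$ for all $n$. Call $v$ *fixed* in the first case and *moved* in the second. For large $n$, a moved vertex is a boundary point of $Q_n$ but not a vertex of $Q_n$.

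The planar case now follows. It extends [6, Proposition 8.6] and covers the class of [6, Example 8.7].

**Proposition 4.4.** *For $k=2$, the number of vertices and the Euler characteristic $\chi$ together suffice.*

**Proof.** Otherwise some $P$ has a settled approximation with the same $V$ and $\chi$. At each vertex, the tangent cone or its complement is a sector of angle less than $\pi$, so $L(T_vP)\neq0$. By Proposition 4.3(a) and the equality of the vertex numbers, convergence matches the vertices of $Q_n$ bijectively with those of $P$.

At a fixed vertex, the angle of $Q_n$ is at most that of $P$. At a moved vertex, $T_vP$ contains the half-plane $T_vQ_n$, so the angle of $P$ exceeds $\pi$. The angle of $Q_n$ at $w_n$ is less than $\pi$ for large $n$, by Proposition 4.3(b).

Both solids have the angle sum $\pi(V-2\chi)$. So all vertices are fixed and keep their tangent cones. Then $P$ and $Q_n$ have the same edge lines, contrary to Proposition 2.4. ∎

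## 5 Three Counts in Three Dimensions

In space, $L(T_vP)$ can vanish at a vertex. This happens, for example, where the edges of two boxes cross when one box lies across the other. The next result shows that such a vertex has convex edges in two different directions.

**Proposition 5.1.** *Let $v$ be a vertex of a solid $P\subseteq\mathbb R^3$ whose convex edges all lie on one line, and let $U$ be the complement of $T_vP$. Then $L(T_vP)\ne0$ and one of the following holds.*

(a) *$c(v)=0$ and $v$ is concave.*

(b) *$c(v)=1$. If the convex edge has direction $e_3$, then*
$$U=\{(x,z)\in\mathbb R^2\times\mathbb R: x\in\Sigma,\ z>a(x)\}.$$
*Here $\Sigma$ is an open sector of angle between $\pi$ and $2\pi$, the set $\Sigma\times\mathbb R$ is the complement of the wedge of the edge, and $a$ is continuous and piecewise linear.*

**Proof.** The proof uses the polyhedral form of the local convexity principle of Tietze [11]: a connected open polyhedral region without a dihedral angle above $\pi$ is convex. Indeed, a generic polygonal path in the region can be straightened one triangle at a time, because the first obstacle would be an edge with such an angle.

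If $c(v)=0$, the principle shows that $U$ is convex. Its closure contains no line since $v$ is a vertex. So $L(T_vP)=-L(\overline U)\ne0$.

Now let $e_3$ be the direction of a convex edge and let $A=\mathbb Re_3$. For every open half-space $H$ whose boundary contains $A$, the components of $U\cap H$ are convex. If an open convex set contains a ray of direction $e_3$, it contains the ray of this direction from each of its points. So the set of points whose upward ray lies in $U$ is open and closed in the connected set $U\setminus A$. The same holds for downward rays.

In a conical neighbourhood of $e_3$, the set $U$ agrees with $\Sigma\times\mathbb R$. So all points of $U\setminus A$ have their upward ray in $U$, and $U\setminus A$ projects onto $\Sigma$. Since $U$ is open and $\Sigma$ omits a sector, $U$ does not meet $A$.

If all downward rays were in $U$, then $U=\Sigma\times\mathbb R$ and $v$ would not be a vertex. So none is, and in particular $-e_3$ is not the direction of a convex edge. This gives the description in (b). The function $a$ is finite and locally convex, hence continuous.

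Finally, dissect $\overline U$ into simplicial cones with generators $e_3$, $(x_j,a(x_j))$ and $(x_{j+1},a(x_{j+1}))$. By the formula in Property 4.1, the restriction of $\xi_3L(\overline U)$ to $\xi_3=0$ is the planar transform $L(\overline\Sigma)$. This is nonzero, since the complement of $\Sigma$ is a sector of angle less than $\pi$. ∎

**Proposition 5.2.** *The class $S_{\mathrm{solid},3}$ is clusterable with the following additional information: the number $V$ of vertices, the number $s_0$ of salient vertices and the number $s_1$ of convex edges.*

**Proof.** By Proposition 2.3 it is enough to rule out a settled approximation $(Q_n)$ of a solid $P$ with the same three numbers. Throughout, $n$ is large and subsequences are taken without further mention.

**Step 1: The vertices are matched.** Let $e$ be a convex edge of $P$ ending at $v$. Choose a rational $p\in e$ such that no vertex of $Q_n$ converges to a point of $[p,v)$.

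Then $p$ belongs to $Q_n$ and is not a vertex of it. So $T_pQ_n$ is invariant along a line. It is also contained in the wedge of $e$, whose only line through $0$ is its axis. Hence $p$ lies on a convex edge $e_n$ of $Q_n$ collinear with $e$. This edge either contains $v$ or ends at a vertex in $(p,v]$, and in the latter case that vertex converges to $v$.

Two different edges of $Q_n$ cannot both contain $v$. So if $v$ has convex edges on two different lines, it is a limit of vertices. Otherwise it is such a limit by Propositions 5.1 and 4.3(a). Since $V(Q_n)=V(P)$, each vertex $v$ of $P$ is the limit of exactly one vertex $w_n$ of $Q_n$, and $Q_n$ has no further vertices.

**Step 2: The counts are preserved at each vertex.** If $v$ is fixed, then all the edges $e_n$ end at $v$, so $c(w_n)\ge c(v)$.

The tangent cone at a salient vertex of $P$ contains no line. So such a vertex is fixed and is salient in $Q_n$. As $s_0(Q_n)=s_0(P)$, the solid $Q_n$ has no other salient vertices.

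Let $v$ be moved and let $e$ be a convex edge at $v$. Then
$$v\text{ lies on a convex edge of }Q_n\text{ collinear with }e.\tag{3}$$
This is clear if $v\in e_n$. Otherwise $w_n\in e$, and $T_{w_n}Q_n$ lies in the wedge of $e$. A closed subcone of a convex wedge which omits one direction of the axis admits a linear form that is positive off $0$. Since $w_n$ is not salient, its cone contains both directions. So a convex edge leaves $w_n$ towards $v$. It meets no other vertex near $v$ and thus contains $v$.

By (3), the convex edges at a moved vertex lie on one line. Proposition 5.1 gives $c(v)\le1$ and $L(T_vP)\ne0$. By Proposition 4.3(b), $w_n$ is not concave. Proposition 5.1, applied to $Q_n$, now gives $c(w_n)\ge1$.

Thus $c(w_n)\ge c(v)$ at every vertex. Both sides sum to $2s_1$, so equality holds everywhere. This has two consequences.

- At a fixed vertex, every convex edge of $Q_n$ starts along a convex edge of $P$.
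- At a moved vertex, $c(v)=c(w_n)=1$.

**Step 3: An extreme point of the missing part.** Let $\Theta_n$ be the closure of $P\setminus Q_n$. It is a nonempty finite union of three-dimensional polytopes. One may assume that $\Theta_n$ converges in the Hausdorff metric to a compact set $\Gamma$. Choose a linear form $\eta$ which attains its maximum on $\Gamma$ at a single point $v$. Let $y_n$ be a vertex of the convex hull of $\Theta_n$ which maximizes $\eta$. Then $y_n\to v$.

By Property 4.1,
$$L(T_{y_n}P)-L(T_{y_n}Q_n)=L(T_{y_n}\Theta_n)\neq0 .$$
So $y_n$ is a vertex of $P$ or of $Q_n$. Hence $v$ is a vertex of $P$ and $y_n\in\{v,w_n\}$.

Choose an open ball $B$ about $v$ in which $P$ agrees with $v+T_vP$. Take it so small that its closure contains no other vertex of $P$, and meets a segment between two vertices of $P$ only if that segment contains $v$. Then
$$\text{every edge of }Q_n\text{ which meets }B\text{ ends at }w_n\text{ or contains }v.\tag{4}$$

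To see this, consider such edges which do not end at $w_n$. They converge to a segment with $v$ in its relative interior. This segment contains a point $y\in B\setminus\{v\}$ with $\eta(y)\ge\eta(v)$. As $y\notin\Gamma$, the solids $P$ and $Q_n$ agree in a fixed neighbourhood of $y$. So the edge overlaps an edge of $P$ within $B$. It therefore lies on a line through $v$, with its endpoints on opposite sides of $v$. This proves (4).

Call the intersection of $B$ with a facet of $v+T_vP$ a *sector*. Let $x$ be a point of a sector $F$ which lies on the boundary of $Q_n\cap F$ relative to $F$. Then $T_xQ_n$ is a nonempty proper subset of a half-space, so
$$x=w_n\ \text{ or }\ x\text{ lies on a convex edge of }Q_n.\tag{5}$$

**Case 1: $v$ is fixed.** No edge of $Q_n$ contains $v$. By (4) and Step 2, the convex edges of $Q_n$ within $B$ lie on edges of $P$. So no point of a sector satisfies (5). Each sector is connected and meets $Q_n$, and is therefore contained in $Q_n$.

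The link of $Q_n$ at $v$ is thus a disc which lies in the link of $P$ and contains its boundary circle. The two discs then have the same boundary and coincide. So $P$ and $Q_n$ agree near $v$, which contradicts $v=y_n\in\Theta_n$.

**Case 2: $v$ is moved.** Put the origin at $v$ and use the description in Proposition 5.1(b). By (3), the point $v$ lies on a vertical edge of $Q_n$ which overlaps the convex edge of $P$. So $T_vQ_n$ is disjoint from $\Sigma\times\mathbb R$.

The angle of $\Sigma$ exceeds $\pi$. Hence one can choose rational points $q_1,q_2,q_3$ in sectors belonging to the graph of $a$ whose projections to $\mathbb R^2$ form a triangle with $0$ in its interior. The segment $[q_i,v)$ lies in one sector. It starts in $Q_n$ and is outside $Q_n$ near $v$. So it contains a point $x_i$ satisfying (5).

The point $x_i$ is not on the vertical edge through $v$. By (4) it lies on the closure of the unique convex edge at $w_n$. Thus $x_1,x_2,x_3$ are collinear. But their projections are positive multiples of those of $q_1,q_2,q_3$, so they form a triangle with $0$ in its interior. This contradiction completes the proof. ∎

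**Examples 5.3.** *No two of the three numbers suffice.*

**Proof.** In each case, the solids $Q_\varepsilon$ approximate $P$ as the positive rational $\varepsilon$ tends to $0$.

1. Let $P=[-1,1]^3$ and $Q_\varepsilon=P\setminus(0,\varepsilon)^3$. Both have $s_0=8$ and $s_1=12$.

2. Let $Q_\varepsilon$ be the union of $[-1,1]^2\times[-1,0]$ and $\{|x|+|y|\le1\}\times[\varepsilon,1]$, and let $P=Q_0$. Lifting the upper block creates four convex edges and joins four pairs of convex edges of the lower block. Both solids have $V=16$ and $s_1=24$.

3. Take a box with two pits and join the pits by a slit:
$$P=([-3,3]\times[-2,2]\times[-1,1])\setminus\{1<|x|<2,\ |y|<1,\ z>0\},$$
$$Q_\varepsilon=P\setminus\{|x|<2,\ |y|<1,\ 0<z<\varepsilon\}.$$
The vertices $(\pm1,\pm1,0)$ are replaced by $(\pm1,\pm1,\varepsilon)$. Both solids have $V=24$ and $s_0=8$. ∎

In the third example, the ceiling of the slit adds one facet and two convex edges. The two floors merge, and so do two pairs of walls. So $s_1$ rises by $2$ and $s_2$ falls by $2$. This is used in the next section.

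## 6 Higher Dimensions

In the proof of Proposition 5.2, a convex edge can be prolonged through a vertex only if another convex edge appears nearby. In four dimensions no such price has to be paid.

**Proposition 6.1.** *For $k\ge4$, the numbers $V,s_0,s_1,\ldots,s_k$ together do not suffice, even for tasks with a single cluster.*

**Proof.** Write $s(P)=\sum_js_j(P)t^j$. The faces of a product are the products of faces, and such a product is salient iff both factors are. Multiplying a solid by $[0,1]$ therefore doubles $V$ and multiplies $s$ by $2+t$. So it is enough to treat $k=4$. Two modifications are combined whose effects cancel.

**The slit.** Multiply the third of Examples 5.3 by $[0,1]$. Opening the slit preserves $V$ and changes $s$ by
$$(2t-2t^2)(2+t)=4t-2t^2-2t^3.\tag{6}$$

**The column.** Let $X=\operatorname{conv}(0,e_1,e_2,e_3)\subseteq\mathbb R^3$. Consider the union of the slab $[-2,2]^3\times[0,1]$ and the column $X\times[-1,2]$. For small rational $\varepsilon>0$ put $\lambda_i=1+(3+i)\varepsilon$ and
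$$X_0=\lambda_1X-(\varepsilon,\varepsilon,\varepsilon),\qquad X_1=\operatorname{conv}(0,\lambda_1e_1,\lambda_2e_2,\lambda_3e_3)-(\varepsilon,\varepsilon,\varepsilon).$$
Both tetrahedra contain $X$ in their interior and tend to $X$. Let $H$ be the convex hull of $X_0\times\{0\}$ and $X_1\times\{1\}$. Keep the column, and replace the slab by the closure of its difference with $H$. The column now passes through a slightly twisted hole without touching the slab.

The lateral facets of $H$ correspond to the facets of the Minkowski sum $X_0+X_1$. There are six, with the outer normals
$$-e_1,\quad-e_2,\quad-e_3,\quad(1,1,1),\quad(\lambda_1^{-1},\lambda_2^{-1},\lambda_3^{-1}),\quad(1,1,\lambda_2/\lambda_3).$$

The eight vertices where the column met the slab are replaced by the eight vertices of $H$, so $V$ is preserved. The salient faces of dimension at most $3$ change as follows.

- For each proper face $F$ of $X$, the faces $F\times(-1,0)$ and $F\times(1,2)$ merge. This contributes $-4t-6t^2-4t^3$. The old faces $F\times\{0\}$ and $F\times\{1\}$ were not salient, because their tangent cones properly contain a half-space.
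- The six lateral facets of $H$ and the eight triangles bounding the two mouths of the hole are new salient faces. This contributes $8t^2+6t^3$.
- No other new face is salient. At a lateral face of lower dimension, the tangent cone properly contains a half-space. At a vertex or an edge of a mouth, it contains the plane of an adjacent triangle.

The total is $-4t+2t^2+2t^3$, which cancels (6).

Place the two solids apart. Join the column to the slab, and the slab to the first solid, by two disjoint thin polyhedral rods. Attach the rods inside facets and away from both modifications. The resulting solid $P$ is connected and remains connected when both modifications are made. The modified solids approximate $P$ as $\varepsilon\to0$, and they have the same numbers $V,s_0,\ldots,s_4$. Proposition 2.3 applies. ∎

## 7 Conclusion

That combinatorial information suffices for clustering is a property of the plane. In space a thin slit can leave the whole combinatorial type unchanged. It cannot leave the numbers of vertices, salient vertices and convex edges all unchanged, and this makes every three-dimensional polyhedral solid identifiable from three counts. In four dimensions, the effects of different modifications on the corresponding counts can cancel.

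Two questions remain open. The first is whether, for $k\ge4$, the combinatorial type suffices when its salient faces are marked. The second is which counts suffice in three dimensions for clusters that are not manifolds.

## References

1. Arseniy Akopyan, Imre Bárány and Sinai Robins. Algebraic vertices of non-convex polyhedra. *Advances in Mathematics*, 308:627–644, 2017. arXiv:1508.07594.
2. James W. Alexander. On the subdivision of 3-space by a polyhedron. *Proceedings of the National Academy of Sciences*, 10:6–8, 1924.
3. Dana Angluin. Inductive inference of formal languages from positive data. *Information and Control*, 45:117–135, 1980.
4. Alexander Barvinok. *Integer Points in Polyhedra*. European Mathematical Society, 2008.
5. Lenore Blum and Manuel Blum. Toward a mathematical theory of inductive inference. *Information and Control*, 28:125–155, 1975.
6. John Case, Sanjay Jain, Eric Martin, Arun Sharma and Frank Stephan. Identifying clusters from positive data. *SIAM Journal on Computing*, 36:28–55, 2006. Statements are cited by their numbers in ECCC Report TR04-058.
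7. Moses Charikar, Chirag Pabbaraju and Ambuj Tewari. A characterization of list language identification in the limit. arXiv:2511.04103, 2025.
8. Rūsiņš Freivalds and Rolf Wiehagen. Inductive inference with additional information. *Elektronische Informationsverarbeitung und Kybernetik*, 15:179–185, 1979.
9. E. Mark Gold. Language identification in the limit. *Information and Control*, 10:447–474, 1967.
10. Sanjay Jain and Efim Kinber. Intrinsic complexity of learning geometrical concepts from positive data. In *Proceedings of the Annual Conference on Computational Learning Theory*, 2001.
11. Heinrich Tietze. Über Konvexheit im kleinen und im großen und über gewisse den Punkten einer Menge zugeordnete Dimensionszahlen. *Mathematische Zeitschrift*, 28:697–707, 1928.
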